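# The Optimal Competitive Ratio for Online Peak-Energy Scheduling of Deadline Tasks with DVFS Is Θ(log\* n)

Claude

*Autonomous unpublished manuscript*

***Abstract*—A datacenter in a demand response program must limit the energy it draws in each time slot. We determine how much more energy per slot an online scheduler needs than a clairvoyant one when both must finish every task on time. Tasks are preemptive and run on separate GPUs. Each has its own concave energy-to-work curve, given by Dynamic Voltage and Frequency Scaling (DVFS) and revealed on arrival. For $n$ tasks, the optimal competitive ratio for peak energy is $\Theta(\log^* n)$, where $\log^*$ is the iterated logarithm. A deterministic algorithm achieves this for arbitrary curves. The lower bound holds for randomized algorithms and for tasks with only two running settings, so no constant ratio is possible. The bound remains tight when $n$ is replaced by the longest window length, by the ratio of a task's highest to lowest running power, or by $1/\varepsilon$ when the online GPUs are $1+\varepsilon$ times faster. One algorithm attains all four bounds without knowing these parameters.**

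## I. Introduction

Energy supply limits how much work a GPU cloud can deliver. In Emergency Demand Response (EDR), the grid caps the energy that a datacenter may draw in each slot. DVFS gives the operator room to comply. A task can be slowed or paused while energy is scarce, and accelerated at other times at a higher cost per unit of work.

He, Ma and Huang [1] proposed an online model for this situation. Tasks arrive with workloads and deadlines, each GPU is tuned separately, and all tasks share the cap. Their auction fixes a task's settings and slots on arrival, and its welfare guarantee depends on the spread of the bids. A more basic question lies beneath any such auction. *If all tasks could have been finished under the cap, how much must the cap be raised to finish them online?*

Two extreme cases are classical. If speed is proportional to power, earliest-deadline-first needs no extra energy. If every GPU is either off or running at one common power, the question is online machine minimization. There the best published ratio is $O(\log\log m)$ for an optimum of $m$ machines [7], and the known lower bounds are constants. DVFS adds a decision that neither case contains. The scheduler can spend energy now so that a task can pause later, and it must choose which task to favor before it knows which pauses will be needed.

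This work shows that the price of that decision is unbounded, and determines its order of growth. Our contributions are as follows.

(i) We prove that every online algorithm that meets all deadlines, even a randomized one, has competitive ratio $\Omega(\log^* n)$ for peak energy. This holds with two running settings per task, and when the offline cap is announced in advance.

(ii) We give a deterministic $O(\log^* n)$-competitive algorithm for arbitrary task-specific concave curves. It also spends on each task at most twice the least energy that could complete it.

(iii) We show that the same algorithm is optimal up to a constant factor in terms of the window length, the DVFS power range, and the speed advantage. In particular, a bounded power range gives a constant ratio. Range one contains machine minimization.

These results concern instances in which all tasks must be served. We do not design admission or payment rules, and we do not optimize constants.

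Sec. II reviews related work and Sec. III gives the model. Sec. IV presents the algorithm and Sec. V the lower bound. Sec. VI draws consequences, and Sec. VII concludes.

## II. Related Work

Datacenter demand response has been studied through auctions, for colocation tenants by Zhang *et al.* [2] and for GPU tasks with DVFS in [1]. We keep the physical setting of the online part of [1]. We allow a task's settings to change during execution, and ask for the energy headroom needed to lose no task.

Speed scaling with deadlines was introduced by Yao, Demers and Shenker [3]. Bansal, Kimbrel and Pruhs [4] showed that the optimal deterministic ratio for the maximum speed of one processor is $e$. Vaze and Nair [10] study many servers under a common power limit, with one power law and flow-time objectives. Our tasks have hard deadlines and unrelated curves.

The closest work is on online machine minimization. Phillips *et al.* [5] obtained a ratio logarithmic in the spread of job sizes. Chen, Megow and Schewior [6] obtained $O(\log m)$, and a constant for laminar and agreeable instances. Azar and Cohen [8] improved this to $O(\log m/\log\log m)$, and Im *et al.* [7] to $O(\log\log m)$. Bidlingmaier [9] recently related the problem to scheduling with wake-up costs. All of these papers use a single running speed. We know of no earlier super-constant lower bound, or tight bound, for general curves.

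We borrow several ideas. The forced work of a job on a set of slots, the newest-first order, the spreading of laxity over load levels, and the doubling step are used in [6]. Lemma 3 is the covering argument behind the Hardy–Littlewood maximal inequality. Similar enlargements are used in [9], [11] to reduce laxities by a constant factor. Lemma 1 is standard lattice comparative statics [12]. The new parts are the adversary, the reduction from curves to layers with its $\log^*$ analysis, and the queue-based rule that schedules the layers.

## III. System Model

### A. Tasks and energy caps

Let $[X]=\{1,\dots,X\}$ and $x^+=\max\{x,0\}$. Time consists of the slots $[T]$. Tasks $j\in[n]$ are indexed in order of arrival. Task $j$ has a window $W_j$ of consecutive slots, a workload $w_j>0$, and a curve $f_j$. Given energy $e$ in a slot, it performs $f_j(e)$ units of work. The number of GPUs is not a constraint, and pausing is free.

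A *schedule* assigns energies $e_j(t)\ge0$, with $e_j(t)=0$ outside $W_j$. It is *feasible* if

$$\sum_{t\in W_j}f_j(e_j(t))\ge w_j\qquad\forall j\in[n].$$

Its *peak* is $\max_t\sum_j e_j(t)$, the smallest constant cap that it respects. We consider only instances that have a feasible schedule.

An online algorithm learns $(W_j,w_j,f_j)$ at the start of $W_j$, and fixes the energies of slot $t$ before seeing later arrivals. It must always produce a feasible schedule. Its *competitive ratio* is the worst ratio of its peak to the least feasible peak. For a randomized algorithm we use the expected peak on an instance fixed in advance.

### B. DVFS curves

A voltage and frequency setting determines an energy and an amount of work per slot. By switching within a slot, a task can realize any mixture of its settings and the idle state. We therefore assume only that $f_j:[0,\infty)\to[0,\infty)$ is continuous, concave and non-decreasing, with $f_j(0)=0$.

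A curve has *range at most $R$* if, for some $u>0$, it is linear on $[0,u]$ and constant on $[Ru,\infty)$. This holds when all running settings use energy between $u$ and $Ru$.

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(r+1)=2^{\mathrm{tow}(r)}$. Then $\log^*x$ is the least $r$ with $\mathrm{tow}(r)\ge x$. Logarithms are binary. The next definition lets us treat four parameters at once.

**Definition 1.** *For $\kappa\ge1$, a feasible schedule $e^*$ is a $\kappa$-benchmark if at least one of the following holds:*

- *(B1) $n\le\kappa$;*
- *(B2) every window has at most $\kappa$ slots;*
- *(B3) every curve has range at most $\kappa$;*
- *(B4) $e^*$ performs at least $(1+1/\kappa)w_j$ work on every task $j$.*

Under (B1), (B2) or (B3), an optimal schedule is a $\kappa$-benchmark. After rescaling workloads, (B4) means that the online GPUs are $1+1/\kappa$ times faster than the offline ones.

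## IV. Online Scheduling with DVFS

We replace each task by single-speed layers in Sec. IV-A, schedule the layers in Sec. IV-B, and analyze the result in Sec. IV-C.

### A. From curves to layers

Fix task $j$ and omit its index. Let $s=w/|W|$, and let $q>0$ be the least energy with $f(q)=s$. By Jensen's inequality, every feasible schedule gives the task average energy at least $q$ over $W$.

Put $L=\lceil2\log j\rceil$. For $i=0,\dots,L$, define

$$h_i=2^{-i}q,\qquad \psi_i=\frac{f(2h_i)-f(h_i)}{h_i}.$$

Concavity gives $\psi_0\le\psi_1\le\cdots$. Since $f$ is strictly increasing on $[0,q]$, we have $\psi_i>0$ for $i\ge1$. Set

$$\rho_0=\frac12,\qquad \rho_i=\frac{\psi_0}{2\psi_i}\quad(i\ge1).\tag{1}$$

Thus $\rho_i\psi_i=\psi_0/2$ for every $i$, and $f(2q)=s+\psi_0q$.

The task creates $L+1$ *layers*. Layer $i$ has window $W$, *height* $h_i$ and *laxity* $\rho_i|W|$. A layer with window $W$, height $h$ and laxity $\ell$ is *served* by energies $x(t)$ if

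$$0\le x(t)\le h\quad(t\in W),\qquad \sum_{t\in W}(h-x(t))\le h\ell.\tag{2}$$

Index the layers of all tasks by $\nu$. For a set $S$ of slots, let

$$c_\nu(S)=h_\nu\big(|S\cap W_\nu|-\ell_\nu/2\big)^+.$$

This is the energy that layer $\nu$ would have to receive in $S$ if its laxity were halved. A family of layers is *$m$-sparse* if all heights are at most $m$ and $\sum_\nu c_\nu(S)\le m|S|$ for every $S$.

### B. Online algorithm

Algorithm 1 places the layers in *pools*. Each pool has a parameter $m$ and stays $m$-sparse. A task receives the energy of its layers, plus a small permanent allowance $h_L$.

---
**Algorithm 1** Online DVFS Scheduling

1. **for** each slot $t$ **do**
2. &emsp;Create the layers of the tasks arriving at $t$.
3. &emsp;Compute the least $m(t)$ for which all layers created so far are $m(t)$-sparse.
4. &emsp;If $m(t)$ exceeds the parameter of the newest pool (zero if there is none), open a pool with parameter $2m(t)$.
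5. &emsp;Add the new layers to the newest pool.
6. &emsp;Run Algorithm 2 in every pool.
7. &emsp;Give each task whose window contains $t$ its allowance $h_L$ plus the energies of its layers.
---

Consider one pool, with parameter $m$ and layers $1,\dots,N$ in order of arrival. For $\nu\in[N+1]$ and real $y$, define

$$F_{\nu,y}(S)=\sum_{\nu'\ge\nu}c_{\nu'}(S)-y|S|,\qquad D_{\nu,y}(t)=\max_{S\subseteq[t]}F_{\nu,y}(S).$$

Informally, $D_{\nu,y}(t)$ is the overflow above level $y$ forced so far by layer $\nu$ and the newer layers. Layers arriving after $t$ contribute nothing to it, so it is known online.

Algorithm 2 feeds the increments of this overflow into a virtual queue that drains at rate $2m$. Each layer receives its marginal effect on the output of the queues. All backlogs $Q_{\nu,y}(0)$ are zero.

---
**Algorithm 2** Pool Scheduling in Slot $t$

1. **for** all $\nu$ and $y$ **do**
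2. &emsp;Input: $A_{\nu,y}(t)=D_{\nu,y}(t)-D_{\nu,y}(t-1)$.
3. &emsp;Output: $b_{\nu,y}(t)=\min\{2m,\ Q_{\nu,y}(t-1)+A_{\nu,y}(t)\}$.
4. &emsp;Backlog: $Q_{\nu,y}(t)=\big(Q_{\nu,y}(t-1)+A_{\nu,y}(t)-2m\big)^+$.
5. Give each layer $\nu$ with $t\in W_\nu$ the energy
$$x_\nu(t)=\frac1{2m}\int_{-2m}^{m}\big(b_{\nu,y}(t)-b_{\nu+1,y}(t)\big)\,dy.\tag{3}$$
---

### C. Theoretical analysis

**Lemma 1.** *Let $F$ be a supermodular function on sets of slots, and let $F'-F$ be non-decreasing under inclusion. Let $D(t)$ and $D'(t)$ be the maxima of $F$ and $F'$ over subsets of $[t]$. Then $D(t)-D(t-1)\le D'(t)-D'(t-1)$.*

*Proof:* Let $U\subseteq[t-1]$ attain $D'(t-1)$, and let $V\subseteq[t]$ attain $D(t)$. Then

$$\begin{aligned}D'(t)+D(t-1)&\ge F'(U\cup V)+F(U\cap V)\\&\ge F(U)+F(V)+(F'-F)(U\cup V)\\&\ge F'(U)+F(V).\qquad\square\end{aligned}$$

**Lemma 2.** *On an $m$-sparse pool, Algorithm 2 serves every layer and uses at most $2m$ energy per slot.*

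*Proof:* Fix a layer $\nu$ with height $h$, laxity $\ell$ and window $W=\{a,\dots,d\}$. For the proof, define $x_\nu(t)$ by (3) for all $t$.

(Monotonicity) Each $c_{\nu'}(S)$ is a convex function of $|S\cap W_{\nu'}|$, so every $F_{\nu,y}$ is supermodular. The differences

$$F_{\nu,y}(S)-F_{\nu+1,y}(S)=c_\nu(S),\qquad F_{\nu+1,y-h}(S)-F_{\nu,y}(S)=h|S|-c_\nu(S)$$

are non-decreasing. Lemma 1 gives $A_{\nu+1,y}(t)\le A_{\nu,y}(t)\le A_{\nu+1,y-h}(t)$. A queue's output and new backlog are non-decreasing in its old backlog plus its input. By induction on $t$,

$$b_{\nu+1,y}(t)\le b_{\nu,y}(t)\le b_{\nu+1,y-h}(t).\tag{4}$$

In particular $x_\nu(t)\ge0$ for all $t$.

(Total energy) We have $A_{N+1,y}(t)=(-y)^+$, so $b_{N+1,y}(t)=(-y)^+$ for $y\ge-2m$. Summing (3) over all layers telescopes:

$$\sum_\nu x_\nu(t)\le\frac1{2m}\int_{-2m}^m\big(2m-(-y)^+\big)\,dy=2m.$$

The energy actually allocated is a sum of some of these non-negative terms.

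(Height) For $y\le-2m$, every queue receives at least $2m$ in each slot and outputs $2m$. For $y\ge m$, sparsity makes every $D_{\nu',y}$ zero, so every output is zero. Hence the integral in (3) may be taken over $\mathbb R$, and

$$\int_{\mathbb R}\big(b_{\nu+1,y-h}(t)-b_{\nu+1,y}(t)\big)\,dy=2mh.$$

Subtracting gives

$$h-x_\nu(t)=\frac1{2m}\int_{-2m}^{m+h}\big(b_{\nu+1,y-h}(t)-b_{\nu,y}(t)\big)\,dy.\tag{5}$$

This is non-negative by (4).

(Laxity) Fix $y\ge-2m$. No layer $\nu'\ge\nu$ arrives before slot $a$. Before that slot, queue $(\nu,y)$ receives $(-y)^+\le2m$ per slot, so it enters $W$ empty. The same holds for queue $(\nu+1,y-h)$ if $y-h\ge-2m$. Otherwise that queue receives more than $2m$ in every slot, and emptying it at the start of $W$ does not change its outputs.

We may therefore regard both queues as entering $W$ empty. The second has larger inputs, so it leaves $W$ with at least as much backlog. Hence

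$$\begin{aligned}\sum_{t\in W}\big(b_{\nu+1,y-h}(t)-b_{\nu,y}(t)\big)&\le\sum_{t\in W}\big(A_{\nu+1,y-h}(t)-A_{\nu,y}(t)\big)\\&=\max_{S\subseteq W}F_{\nu+1,y-h}(S)-\max_{S\subseteq W}F_{\nu,y}(S)\\&\le\max_{S\subseteq W}\big(h|S|-c_\nu(S)\big)\le h\ell/2.\end{aligned}$$

The equality holds because slots before $a$ enter both functions only through their linear terms. The interval in (5) has length $3m+h\le4m$. Summing (5) over $W$ therefore gives at most $h\ell$, which proves (2). □

**Theorem 1.** *Algorithm 1 computes a feasible schedule. It spends on each task at most twice the least energy that can complete that task.*

*Proof:* Lines 3–5 keep every pool sparse for its own parameter, so all layers are served. Fix a task and a slot in its window, and let $x_i$ be the energy of its layer $i$.

Starting from $h_L$, add $x_L,\dots,x_0$ in this order. Just before $x_i$ is added, the total is at most $h_L+\sum_{i'>i}h_{i'}=h_i$. By concavity, adding $x_i$ raises $f$ by at least $f(h_i+x_i)-f(h_i)\ge\psi_ix_i$. The work in the slot is thus at least

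$$f(h_L)+\sum_i\psi_ix_i=f(2q)-\sum_i\psi_i(h_i-x_i).$$

By (1) and (2), the total work is at least

$$|W|\Big(s+\psi_0q-\frac{\psi_0}2\sum_ih_i\Big)\ge|W|s=w.$$

The task receives at most $2q$ per slot, whereas every feasible schedule gives it at least $q|W|$ in total. □

**Theorem 2.** *Given oracles that evaluate and invert the curves, Algorithm 1 uses a number of arithmetic operations polynomial in $n$ and $T$.*

*Proof:* There are $O(n\log(2n))$ layers. As a function of $y$, $D_{\nu,y}(t)$ is convex and piecewise linear, with slopes in $\{0,-1,\dots,-t\}$. Its value and a supporting line at any $y$ are found by submodular minimization [13]. Repeatedly querying the intersection of neighboring supporting lines finds all pieces with $O(T)$ queries. Applied to all layers created so far, the same procedure finds $m(t)$.

Unrolling line 4 of Algorithm 2 gives

$$Q_{\nu,y}(t)=\max_{0\le t'\le t}\{D_{\nu,y}(t)-D_{\nu,y}(t')-2m(t-t')\}.$$

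So backlogs and outputs have polynomially many linear pieces in $y$, and (3) can be integrated exactly. □

It remains to bound $m(T)$. For a set $S\subseteq[T]$ and an integer $\gamma\ge1$, let $S_\gamma$ be the union of all intervals $J\subseteq[T]$ with $\gamma|S\cap J|\ge|J|$. Note that $S\subseteq S_\gamma$.

**Lemma 3.** *We have $|S_\gamma|\le2\gamma|S|$. Every interval $W\subseteq[T]$ satisfies $|S_\gamma\cap W|\ge\min\{|W|,\gamma|S\cap W|\}$.*

*Proof:* Take a minimal family of qualifying intervals that covers $S_\gamma$. Each slot lies in at most two of them, so their total length is at most $2\gamma|S|$.

For the second claim, assume $W\not\subseteq S_\gamma$. Each maximal interval $J$ of $S_\gamma\cap W$ has a neighbor $t\in W\setminus S_\gamma$. The interval $J\cup\{t\}$ does not qualify, so $\gamma|S\cap J|<|J|+1$. By integrality, $\gamma|S\cap J|\le|J|$. Now sum over $J$. □

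The next lemma is where the iterated logarithm arises. We charge the layers' demand on $S$ to the benchmark's energy on enlargements of $S$. Each task either pays only a small fraction of its energy, or can use one of a very sparse sequence of enlargements.

**Lemma 4.** *If there is a $\kappa$-benchmark with peak $P$, then the layers of all tasks are $(146+8\log^*\kappa)P$-sparse.*

*Proof:* Let $e^*$ be the benchmark. Every height is at most its task's $q$, and hence at most $P$. Under (B3), truncate each $e_j^*(t)$ at $\kappa u_j$, where $u_j$ is as in the definition of range. This changes no work. Put $\varepsilon=1/\kappa$ under (B4), and $\varepsilon=0$ otherwise.

Fix $S$, and write $E_j(U)=\sum_{t\in U}e_j^*(t)$. By Lemma 3,

$$\sum_j\frac{E_j(S_\gamma)}\gamma\le2P|S|\qquad\text{for every integer }\gamma\ge1.\tag{6}$$

Consider a task that has a layer with $c_\nu(S)>0$. Put $z=|S\cap W|$ and $\delta=z/|W|$. Let $i$ be the least index with $\rho_i<2\delta$, and put $h=h_i$. Only layers $i,i+1,\dots$ contribute, so the task contributes at most $2hz$ to $\sum_\nu c_\nu(S)$.

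Let $\bar e\ge q$ be the task's average energy over $W$ in $e^*$. Define

$$Y=\bar e/h\ge1,\qquad k=\lceil\log(1/\delta)\rceil,$$

so that $1\le2^k\delta<2$. We bound the sum of $hz$ over the tasks in two cases.

*Case A: $k^2<64Y$.* Since $2^k\delta\ge1$, we have $W\subseteq S_{2^k}$. Thus

$$hz=\frac{\delta\,\bar e\,|W|}Y\le\frac2Y\cdot\frac{E_j(S_{2^k})}{2^k}.$$

Here $1/Y\le\alpha_k$, where $\alpha_k=1$ for $k\le8$ and $\alpha_k=64/k^2$ for $k>8$. We have $\sum_{k\ge0}\alpha_k\le17$. Applying (6) for each $k$ bounds the sum of $hz$ in this case by $68P|S|$.

*Case B: $k^2\ge64Y$.* Now $k\ge8$, so $2\delta<\rho_0$ and $i\ge1$. Call a slot of $W$ *low* if the task receives less than $h$ there in $e^*$. Let $\varphi$ be the fraction of low slots.

Monotonicity and concavity give $f(e)\le f(2q)+\psi_0e$ for all $e\ge0$. For $e<h$ we also have $f(e)\le f(h)\le f(2q)-\psi_ih$. Averaging over $W$,

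$$(1+\varepsilon)s\le s+\psi_0q+\psi_0\bar e-\varphi\psi_ih.$$

We have $q\le\bar e$, $\psi_0=2\rho_i\psi_i<4\delta\psi_i$, and $s\ge f(2h)\ge\psi_ih$. Rearranging and dividing by $\psi_ih>0$ gives

$$\varepsilon+\varphi<8\delta Y.\tag{7}$$

In particular, there are fewer than $8Yz$ low slots.

Define $\gamma_0=64$ and $\gamma_{r+1}=2^{\sqrt{\gamma_r}}$. Each $\gamma_r$ is the square of an even integer. The *rank* of the task is the least $r$ with $\gamma_r\ge16Y$.

We claim that $\gamma_r\le2^{k-1}$. For $r=0$ this follows from $k\ge8$. For $r\ge1$ we have $\gamma_{r-1}<16Y<k^2$, so $\sqrt{\gamma_{r-1}}\le k-1$, which proves the claim.

Thus $\gamma_r\delta<1$, and Lemma 3 gives $|S_{\gamma_r}\cap W|\ge\gamma_rz$. Fewer than $8Yz\le\gamma_rz/2$ of these slots are low. Hence

$$hz\le2E_j(S_{\gamma_r})/\gamma_r.$$

By (6), the sum of $hz$ over the tasks of any one rank is at most $4P|S|$.

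*Number of ranks.* We show that the tasks in Case B satisfy $Y\le4\kappa$, apart from exceptions whose values $hz$ sum to at most $P|S|$.

- Under (B1), a task with $Y>4\kappa$ has $h\le P/n$. These tasks are the exceptions.
- Under (B2), $Y\le k^2/64\le2^{k-1}<1/\delta\le\kappa$.
- Under (B3), the choice of $i$ gives $\rho_{i-1}>\rho_i$. By (1), $f$ is then not linear on $[0,4h]$. Hence $u<4h$ and $\bar e\le\kappa u<4\kappa h$.
- Under (B4), inequality (7) gives $\varepsilon Y<8\delta Y^2<k^4/2^{k+8}\le1$. Hence $Y<\kappa$.

By induction, $\gamma_r\ge64\,\mathrm{tow}(r)^2$, since this implies $\gamma_{r+1}\ge2^{8\,\mathrm{tow}(r)}\ge64\,\mathrm{tow}(r+1)^2$. A task with $Y\le4\kappa$ therefore has rank at most $\log^*\kappa$. Altogether,

$$\sum_\nu c_\nu(S)\le2\big(68+1+4(1+\log^*\kappa)\big)P|S|=(146+8\log^*\kappa)P|S|.\qquad\square$$

**Theorem 3.** *If an instance has a $\kappa$-benchmark with peak $P$, then Algorithm 1 has peak at most $(1170+64\log^*\kappa)P$. The algorithm knows neither $P$ nor $\kappa$.*

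*Proof:* Successive pool parameters at least double, and the last is at most $2m(T)$. By Lemma 2, the pools together use at most $8m(T)$ per slot. The allowance of task $j$ is at most $q_j/j^2\le P/j^2$, so the allowances sum to less than $2P$. Lemma 4 bounds $m(T)$ and gives the claim. □

## V. Lower Bound with Two DVFS Settings

We describe the tasks in Sec. V-A and the adversary in Sec. V-B. The analysis is in Sec. V-C.

### A. Two-setting tasks

For $h,\eta\in(0,1]$, an *$(h,\eta)$-task* has two running settings. The *normal* setting uses energy $h$ and performs one unit of work per slot. The *boost* setting uses energy $h+1$ and performs $1+\eta$ units. The curve is

$$f(e)=\min\{e/h,\ 1+\eta(e-h),\ 1+\eta\},$$

and its range is at most $1+1/h$. We call $h$ the task's height. On a window $W$, its workload is $|W|-1$. So every paused slot after the first must be paid for by boosting.

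To quantify this, note that $f(e)\le\min\{e/h,1\}+\eta e$. Any feasible schedule therefore satisfies $\sum_{t\in W}(1-e(t)/h)^+\le1+\eta\sum_{t\in W}e(t)$. It follows that, for every $Z\subseteq W$,

$$\sum_{t\in Z}e(t)\ge h\Big(|Z|-1-\eta\sum_{t\in W}e(t)\Big).\tag{8}$$

### B. Adversary

The adversary releases many tasks together and watches which one receives the least energy. It then creates many copies of a smaller hard instance. The offline schedule has boosted the neglected task, and pauses it during every copy. The online algorithm cannot afford to pause it for even one slot per copy. A single neglected task may have tiny height, so the construction is nested until these heights add up to one.

Fix an integer $C\ge1$, and put $G=2C+1$ and $M=2G\ge6$. For $g=0,\dots,G$ we define a strategy $\mathrm{Adv}_g$ that acts on an interval of $T_g$ slots. We set $T_0=1$, and $\mathrm{Adv}_0$ releases nothing.

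Given $\mathrm{Adv}_g$, put

$$K=32\,C\,T_g,\qquad H=M^K,\qquad N_0=K.$$

For $p=1,\dots,H$, put

$$B_p=KN_{p-1},\qquad N_p=B_p^{K+1}+B_p^{K+1}/K.$$

Then $T_{g+1}=N_H$, and $\mathrm{Adv}_{g+1}$ is the call $\mathrm{Node}(H,0)$ of Algorithm 3.

---
**Algorithm 3** $\mathrm{Node}(p,\mu)$ on an Interval of $N_p$ Slots

1. **if** $\mu\ge1$, run $\mathrm{Adv}_g$ on the first $T_g$ slots and return. This call is a *leaf*, and those slots are its *block*.
2. Put $B=B_p$. For each $i\in[K]$, release an $(h_i,\eta_i)$-task whose window is the whole interval, where $h_i=M^{-i}$ and $\eta_i=4T_gB^{-i}$.
3. Wait for $B^{K+1}$ slots, called the *head*. The remaining slots are the *tail*.
4. Let the *victim* $v\in[K]$ be a task that received the least energy in the head. Put $\Lambda=B^{K+1-v}$.
5. Run *children* $\mathrm{Node}(p-1,\mu+h_v)$ on consecutive intervals of the tail. Stop after the first child that brings their total number of leaves to at least $\Lambda$.
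---

Below, nodes, leaves and blocks belong to one execution of $\mathrm{Adv}_{g+1}$. They exclude the calls made inside its copies of $\mathrm{Adv}_g$.

### C. Analysis

**Lemma 5.** *The strategy is well defined. The children of a non-leaf node occupy at most $B^{K+2-v}/K$ slots and contain between $\Lambda$ and $2\Lambda$ leaves. In every instance produced by $\mathrm{Adv}_G$, the number of slots, the number of tasks and all ranges are at most $\mathrm{tow}(18C)$.*

*Proof:* We have $\eta_i\le1$ because $B\ge K$. Each recursive step raises $\mu$ by at least $1/H$, so a call with $p=0$ is a leaf.

Inductively, each child contains at least one leaf and at most $N_{p-1}$ leaves. So there are at most $\Lambda$ children. They occupy at most $\Lambda N_{p-1}=B^{K+2-v}/K$ slots, which fit in the tail. Since $N_{p-1}\le B\le\Lambda$, they contain at most $2\Lambda$ leaves.

The heads of all calls, including those inside blocks, are disjoint. Each has at least as many slots as its call releases tasks. So there are at most $T_G$ tasks. The ranges introduced at stage $g+1$ are at most $H+1\le N_H\le T_G$.

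It remains to bound $T_G$. Since $N_{p-1}\ge K$, we have $N_p\le N_{p-1}^{2K+3}$, and hence $T_{g+1}\le K^{(2K+3)^H}$. Using $M\le K$ and $K\ge32$,

$$\log\log T_{g+1}\le(H+1)\log(2K+3)\le K^{K+1}\le2^{2^K}.$$

Thus $\log^*T_{g+1}\le\log^*K+4$. For $g=0$, this is at most $C+7$. For $g\ge1$ we have $T_g\ge32C$, so $K\le T_g^2\le2^{T_g}$ and $\log^*T_{g+1}\le\log^*T_g+5$. Therefore $\log^*T_G\le11C+7\le18C$. □

**Lemma 6.** *Every instance produced by $\mathrm{Adv}_g$ has a schedule with peak at most $3+2g/M$ that performs at least $|W_j|$ work on every task $j$.*

*Proof:* The case $g=0$ is trivial. For $\mathrm{Adv}_{g+1}$, schedule the tasks released inside blocks by induction. The $K$ tasks of a non-leaf node run at their normal settings, with two exceptions.

- The victim is boosted in $B^{K+1}/2$ head slots, and gains $\eta_vB^{K+1}/2=2T_g\Lambda$ units of work. By Lemma 5, this lets it pause in all blocks below the node.
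- Each task $i<v$ is boosted in $B^{K+1}/(2K)$ head slots, and gains $2T_gB^{K+1-i}/K\ge B^{K+2-v}/K$ units. By Lemma 5, this lets it pause throughout all children.

These slot counts are integers and sum to at most $B^{K+1}$. So we can boost at most one of the node's tasks in each slot. The node's own tasks then use at most:

- $1+1/(M-1)\le6/5$ in a slot outside its children;
- $h_vM/(M-1)\le6h_v/5$ in a slot inside a child;
- $h_v/(M-1)$ in a slot inside a block.

Along any path from the root, the victims' heights sum to less than $1+1/M\le7/6$. A slot outside all blocks therefore uses at most $\frac76\cdot\frac65+\frac65<3$. A slot in a block uses at most

$$3+\frac{2g}M+\frac7{6(M-1)}\le3+\frac{2(g+1)}M.\qquad\square$$

**Lemma 7.** *Suppose that in a run of $\mathrm{Adv}_g$ the algorithm completes all tasks and uses at most $C$ energy per slot. Then in some slot of the run, the tasks released by that run receive at least $g/2$ in total.*

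*Proof:* The case $g=0$ is trivial. In a run of $\mathrm{Adv}_{g+1}$, use induction to mark one slot in each block where the tasks of that block receive at least $g/2$. Let $Z$ be the set of marked slots.

Consider a non-leaf node with interval $W$. Its victim receives at most $CB^{K+1}/K$ in the head, by line 4. It receives at most the same amount in the tail, which has $B^{K+1}/K$ slots. Hence

$$1+\eta_v\sum_{t\in W}e_v(t)\le1+\frac{8CT_g\Lambda}K=1+\frac\Lambda4\le\frac\Lambda2\le\frac{|Z\cap W|}2.$$

By (8), the victim receives at least $h_v|Z\cap W|/2$ in marked slots.

Sum this over all non-leaf nodes. The victims above any leaf have total height at least one, so the victims together receive at least $|Z|/2$ in $Z$. In some marked slot they receive at least $1/2$, in addition to the $g/2$ received by the tasks of its block. □

**Theorem 4.** *Let $C\ge1$ be an integer and $\kappa\ge\mathrm{tow}(18C)$. There is a finite family of instances with two running settings per task such that:*

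1. *each instance has a schedule of peak at most $4$ for which (B1)–(B4) all hold;*
2. *every online algorithm that is feasible with probability one on each of these instances has expected peak greater than $C$ on one of them.*

*The algorithm may know the family in advance.*

*Proof:* Take the instances produced by $\mathrm{Adv}_G$ under all choices of victims. Lemma 6 gives a schedule with peak at most $3+2G/M=4$. Lemma 5 gives (B1)–(B3). Since $|W_j|\le\kappa$, the work performed is at least $|W_j|\ge(1+1/\kappa)(|W_j|-1)$, which is (B4).

Suppose an algorithm is feasible and has expected peak at most $C$ throughout the family. Replace each allocation by its expectation. The result depends only on tasks that have already arrived, so it is a deterministic online algorithm. It is feasible by concavity, and uses at most $C$ in every slot.

Run $\mathrm{Adv}_G$ against this deterministic algorithm. Lemma 7 gives a slot with energy at least $G/2>C$, a contradiction. □

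The offline schedule of Lemma 6 never changes a setting within a slot. So the lower bound also holds when switching within a slot is forbidden.

## VI. Consequences

**Theorem 5.** *As $\kappa\to\infty$, the optimal competitive ratio for peak energy is $\Theta(\log^*\kappa)$, for both deterministic and randomized algorithms, in each of these settings:*

1. *there are at most $\kappa$ tasks;*
2. *windows have at most $\kappa$ slots;*
3. *curves have range at most $\kappa$;*
4. *instances are unrestricted, and the online GPUs are $1+1/\kappa$ times faster.*

*Proof:* Theorem 3 gives the upper bounds. For large $\kappa$, apply Theorem 4 with $C=\lfloor(\log^*\kappa-1)/18\rfloor$. It gives a ratio greater than $C/4$ in each setting. □

**Corollary 1.** *Suppose that all EDR caps lie in $[P/\Delta,P]$, and some $\kappa$-benchmark respects them. Without being told the caps, Algorithm 1 finishes all tasks and uses at most $\Delta(1170+64\log^*\kappa)$ times the cap in every slot.*

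*Proof:* The benchmark has peak at most $P$, so Theorem 3 applies. □

**Corollary 2.** *Let welfare be the total value of completed tasks. For every constant $c$, no online mechanism that may use $c$ times the cap attains the optimal offline welfare on all instances. This holds even for a constant cap and unit values.*

*Proof:* Apply Theorem 4 with $C\ge4c$ and cap $4$. Attaining the offline welfare requires completing every task with probability one. □

**Corollary 3.** *Online machine minimization with integer release times and deadlines, and with unrestricted preemption and migration, has a deterministic constant-competitive algorithm.*

*Proof:* Give every job the curve $\min\{e,1\}$, which has range one, and let its workload be its processing time. A schedule on $m$ machines is a $1$-benchmark with peak at most $m$. Truncate the allocations of Algorithm 1 at one. In each slot, McNaughton's wrap-around rule [14] realizes them on as many machines as their sum, rounded up. By Theorem 3 this is at most $1170m$. □

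Corollary 3 and Theorem 4 together locate the difficulty. Deadlines and limited speed alone cost a constant factor. A second running setting per task, over an unbounded power range, makes the cost unbounded.

## VII. Conclusion

We determined, up to constant factors, the energy headroom needed to finish preemptive DVFS tasks online. It grows as the iterated logarithm of the number of tasks, of the window length, of the power range, or of the inverse speed advantage. The lower bound comes from having to choose which task to accelerate before the future is known. The matching algorithm never gives a task more than twice the constant energy that would just meet its deadline. Two questions remain open here: whether the ratio is constant when all tasks share one arbitrary curve, and what the optimal dependence on $\Delta$ is for strongly varying caps.

## References

[1] Y. He, L. Ma, and C. Huang, "Online Demand Response of GPU Cloud Computing with DVFS," in *IEEE/ACM IWQoS*, 2018.

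[2] L. Zhang, S. Ren, C. Wu, and Z. Li, "A Truthful Incentive Mechanism for Emergency Demand Response in Colocation Data Centers," in *IEEE INFOCOM*, 2015.

[3] F. Yao, A. Demers, and S. Shenker, "A Scheduling Model for Reduced CPU Energy," in *IEEE FOCS*, 1995.

[4] N. Bansal, T. Kimbrel, and K. Pruhs, "Speed Scaling to Manage Energy and Temperature," *Journal of the ACM*, vol. 54, no. 1, 2007.

[5] C. A. Phillips, C. Stein, E. Torng, and J. Wein, "Optimal Time-Critical Scheduling via Resource Augmentation," in *ACM STOC*, 1997.

[6] L. Chen, N. Megow, and K. Schewior, "An O(log m)-Competitive Algorithm for Online Machine Minimization," *SIAM Journal on Computing*, vol. 47, no. 6, pp. 2057–2077, 2018.

[7] S. Im, B. Moseley, K. Pruhs, and C. Stein, "An O(log log m)-Competitive Algorithm for Online Machine Minimization," in *IEEE RTSS*, 2017. arXiv:1708.09046.

[8] Y. Azar and S. Cohen, "An Improved Algorithm for Online Machine Minimization," *Operations Research Letters*, vol. 46, no. 1, pp. 128–133, 2018.

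[9] G. A. Bidlingmaier, "Minimum-Energy Scheduling with Wake-Up Costs: Online Equivalence and Offline Complexity," arXiv:2612.08972, 2026.

[10] R. Vaze and J. Nair, "Speed Scaling with Multiple Servers Under a Sum Power Constraint," arXiv:2108.06935, 2021.

[11] L. Chen, N. Megow, and K. Schewior, "The Power of Migration in Online Machine Minimization," in *ACM SPAA*, 2016.

[12] D. M. Topkis, "Minimizing a Submodular Function on a Lattice," *Operations Research*, vol. 26, no. 2, pp. 305–321, 1978.

[13] A. Schrijver, "A Combinatorial Algorithm Minimizing Submodular Functions in Strongly Polynomial Time," *Journal of Combinatorial Theory, Series B*, vol. 80, no. 2, pp. 346–355, 2000.

[14] R. McNaughton, "Scheduling with Deadlines and Loss Functions," *Management Science*, vol. 6, no. 1, pp. 1–12, 1959.
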